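# Beyond C-NORTA: Lower Bounds for Sampling from the Tail of High-Dimensional NORTA Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** C-NORTA generates a bivariate NORTA (Gaussian copula) vector subject to a linear inequality much faster than naive rejection does. Its authors ask whether the gain extends to higher dimensions. We show that in general it does not. Fix a computable marginal distribution $F$ with tails no heavier than Weibull, and let the dimension and the correlation matrix be inputs. Sampling subject to $X_1+\dots+X_d\ge v$ is NP-hard unless $F$ is a concave transform of the normal, the case in which polynomial-time methods are known. If coefficients $\pm1$ are allowed, every nonnormal $F$ is hard.

We then show that the naive acceptance probability $p$ has the best possible exponent in two settings: sums with bounded $F$, and $\pm1$ combinations with $F$ not a polynomial transform of the normal. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no envelope that is built, together with its mass, in polynomial time always attains $p^{1-\varepsilon}$, even up to polynomial factors. Without any complexity assumption, for each fixed $A$ there are instances on which no mixture of $p^{-A}$ log-concave proposals exceeds $2p^{1-\varepsilon}$.

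*Key words:* simulation; random variate generation; rare events; Gaussian copula; computational complexity

## 1. Introduction and Motivation

A NORTA vector is a correlated normal vector whose coordinates have been transformed to have prescribed marginals (Cario and Nelson 1997). We ask how efficiently such a vector can be generated subject to one linear inequality when the dimension is not fixed. The naive method draws unconstrained vectors until one is feasible, so its acceptance probability is the probability $p$ of the feasible region. This is useless for rare regions, such as a large total loss in a portfolio or a large number of defaults among dependent obligors.

In two dimensions, Ghosh and Pasupathy (2012) do much better. Their algorithm, C-NORTA, encloses the feasible region in normal space by a piecewise-linear set and samples from that set. For the families they analyze, the acceptance probability exceeds $p$ by a factor $\exp(\eta\lambda^2)$, where $\lambda$ is the distance by which the region has been translated. For normal marginals $\log(1/p)$ has order $\lambda^2$, so the guarantee has the form $p^{1-\varepsilon}$. They close by asking whether similar gains are possible in higher dimensions.

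Later work gives positive answers under additional structure. Botev (2017) treats normal marginals. Nagaraj et al. (2016) treat NORTA vectors of fixed dimension through their dominating points. Wang et al. (2026) give dimension-explicit bounds for smooth regions with one dominating point. It is also known that particular mixture constructions run into combinatorially many components (Glasserman et al. 2008, Song and Fellouris 2025), and that conditional sampling can be intractable for priors given by general neural networks (Gupta et al. 2024). We know of no earlier lower bound in which the marginal is fixed in advance and the only constraint is one linear inequality.

Our proofs treat a NORTA sum as a neural network with one hidden layer and no bias terms. The role of nonpolynomial activation functions, and the idea of differentiating with respect to the weights, come from approximation theory (Leshno et al. 1993, Pinkus 1999). The hard form used in §3 is the cubic of Nesterov (2003), padded to higher degree.

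### 1.1. Notation

The variable $\xi$ is standard normal with distribution function $\Phi$, and $\phi_R$ is the $N(0,R)$ density. We write $He_k$ for the monic Hermite polynomial of degree $k$ and $|\cdot|$ for the Euclidean norm. Each construction has a size parameter $n$, assumed large. A quantity is *polynomially bounded* if it is at most $n^{O(1)}$ in absolute value. Constants may depend on $F$ and on fixed parameters such as $\varepsilon$, but not on the input.

### 1.2. Problem Statement and Preliminaries

Fix a nondegenerate distribution $F$ and put $\psi=F^{-1}\circ\Phi$. Two assumptions hold throughout, except in the last example of §5.

**Assumption 1.** There are constants $C,K\ge1$ such that $|\psi(z)|\le C(1+|z|)^K$. Equivalently, for some $\beta>0$ both tails of $F$ are eventually below $\exp(-|x|^\beta)$.

**Assumption 2.** Given rationals $z$ and $\eta>0$, a number between $\psi(z-\eta)-\eta$ and $\psi(z+\eta)+\eta$ can be computed in time polynomial in $|z|$, $1/\eta$, and the input length.

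An *instance* consists of a rational positive definite $d\times d$ correlation matrix $R$, a coefficient vector $c$, and a rational $v$. Its length in bits is $s$. Let $Z\sim N(0,R)$ and $X_j=\psi(Z_j)$. An outcome is *feasible* if $c^tX\ge v$, and $p>0$ is the probability of this event. In the *sum problem*, $c=(1,\dots,1)$. In the *signed problem*, $c\in\{-1,1\}^d$. Since $R$ is given in normal space, correlation matching plays no part.

An *efficient sampler* is a randomized algorithm with expected time polynomial in $s$ and $\log(1/p)$. We require only that its output can be coupled with an exact draw of $X$ given feasibility so that, with probability at least $1/2$, they differ by at most $1/d$ in every coordinate.

An *envelope* is a nonnegative function $\Theta$ on $\mathbb R^d$ with $\Theta\ge\phi_R$ at all feasible points. Rejection sampling from $\Theta$ has acceptance probability $p/\|\Theta\|_1$. The naive method uses $\Theta=\phi_R$.

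One case is tractable by known methods. If $\psi$ is concave, the feasible set of the sum problem is convex in normal space, so the target is log-concave. Given an oracle for $\psi$ and its supergradients, the ellipsoid method (Grötschel et al. 1988) locates the set, and the algorithms of Lovász and Vempala (2006) sample from it approximately in time polynomial in $d$ and $\log(1/p)$. We use this fact only for comparison.

Define
$$V(b,t)=\mathbb E\,\psi(b+\sqrt t\,\xi),\qquad h=V(\cdot,1),\qquad \psi_k=h^{(k)}(0)=\mathbb E[\psi(\xi)He_k(\xi)].$$
Each $V(\cdot,t)$, $t>0$, is entire and nondecreasing on $\mathbb R$, and $\psi_1>0$. The function $\psi$ is a polynomial exactly when only finitely many $\psi_k$ are nonzero.

Let $t\le1$ be bounded away from zero. Differentiating the Gaussian kernel shows that each partial derivative of $V$ is $O((1+|b|)^K)$. By Assumption 2 and monotonicity of $\psi$, Riemann sums compute it within $\eta$ in time polynomial in $|b|$ and $1/\eta$. Taylor's formula and the heat equation $\partial_tV=\frac12\partial_b^2V$ give, for bounded $b$ and small $x,\alpha$,
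$$V(b+x,\,t-\alpha^2)=\sum_{i=0}^{j}\frac{\partial_b^iV(b,t)}{i!}\,\alpha^iHe_i(x/\alpha)+O\big((|x|+|\alpha|)^{j+1}\big).\tag{1}$$

### 1.3. Contributions

Under Assumptions 1 and 2, we prove the following.

1. The sum problem is NP-hard whenever $\psi$ is not concave. The signed problem is NP-hard whenever $F$ is not normal (Theorem 1). These are exactly the cases not covered by log-concave sampling.
2. For the sum problem with bounded $\psi$, and the signed problem with nonpolynomial $\psi$, it is NP-hard to approximate $\log p$ within any constant factor. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time envelopes of known mass cannot improve the naive exponent (Theorem 2).
3. In the same two settings, and unconditionally, mixtures of up to $p^{-A}$ log-concave proposals cannot improve that exponent in the worst case, for any fixed $A$ (Theorem 3).

## 2. An Overview of the Construction

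Our instances are factor models. Let $G$ be a standard normal vector, let $\xi_1,\dots,\xi_d$ be further independent standard normals, and put
$$Z_j=a_j^tG+\sqrt{1-|a_j|^2}\,\xi_j.$$
Then $R_{jl}=a_j^ta_l$ for $j\ne l$, and $\mathbb E[X_j\mid G=g]=H(a_j,g)$, where
$$H(a,g)=V(a^tg,\,1-|a|^2).$$
We rely on two facts.

(a) If each loading $a_j$ is repeated many times, then $c^tX$ is essentially a function of the factors.

(b) A heavily weighted term with a sharp maximum forces a factor to take a chosen value. That factor then supplies a bias term to all other coordinates.

To make these precise, fix an integer $B$ with $\sqrt n\le B\le n^{O(1)}$. The *box* is the set where all factors lie in $[-B,B]$. A *factor sum* is a function
$$S=w_0+\sum_{j\ge1}w_jH(a_j,\cdot)$$
with rational weights and loadings, and with every $|a_j|$ at most a fixed constant below 1. For the sum problem we require $w_j\ge0$ for $j\ge1$. Weights allowed in the problem at hand are called *admissible*. The *cost* of $S$ is the larger of $\sum|w_j|$ and the time needed to write it down.

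A function is *realizable* on a subset of the box if, for every integer $\Lambda\ge n$, a factor sum of cost $\Lambda^{O(1)}$ approximates it there within $1/\Lambda$. By raising the accuracy, we can form nonnegative combinations of $\Lambda^{O(1)}$ such functions, with coefficients up to $\Lambda^{O(1)}$, at cost $\Lambda^{O(1)}$. All real weights below are efficiently computable by §1.2, and $H$ is polynomially bounded on the box, so we round weights to rationals without further comment. Affine functions are realizable, because (1) gives
$$\frac{H(\pm\tau e_i,g)-\psi_0}{\tau\psi_1}=\pm g_i+O(\tau B^2).\tag{2}$$

Now split the factors as $(Y,G)\in\mathbb R^r\times\mathbb R^n$ with $r\le2$. A rational point $y_0\in[-B/2,B/2]^r$ is an *anchor* if some function $\Pi$, realizable on $[-B,B]^r$, satisfies
$$-\Gamma|y-y_0|^2\le\Pi(y)\le-|y-y_0|^2$$
there, with $\Gamma\ge1$ polynomially bounded. When $r=0$ there is no anchor and $\Pi=0$.

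**Algorithm 1 (From a factor sum to an instance)**

*Inputs:* a factor sum $S(y,g)$ of polynomially bounded cost; an anchor $y_0$.

*Output:* an instance $(R,c,v)$.

1. Choose an integer $M\ge B$ with $|\nabla_yS|\le M/2$ on the box. Put $\tau=(nB)^{-3}$.
2. Form a factor sum $S_1=w_0+\sum w_jH(a_j,\cdot)$ within $1/8$ of $M^2\Pi+S$ on the box. Include in it a *readout term* $H(\tau e_i,\cdot)$ of weight 1 for each $g_i$, and the term $H(0,\cdot)$ with a large weight $W_0$.
3. Choose a large integer $N$ with every $Nw_j$ integral. For each $j\ge1$, create $N|w_j|$ coordinates with loading $a_j$ and coefficient $\operatorname{sgn}w_j$.
4. Set $v=N(1/2-w_0)$.

**Proposition 1.** *Algorithm 1 can be run in time $n^{O(1)}$ so that the following hold, for an event $\mathcal E$ with $\Pr(\mathcal E)\le4ne^{-B^2/2}$.*

*(i) Outside $\mathcal E$, the factors lie in the box, and feasibility implies $S(y_0,G)\ge0$.*

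*(ii) $p\ge n^{-O(1)}e^{-|y_0|^2/2}\Pr\{S(y_0,G)\ge1\}-\Pr(\mathcal E)$. Also, $p\ge e^{-O(d)}$.*

*(iii) Outside $\mathcal E$, each $G_i$ can be computed within $1/n$, in polynomial time, from any vector within $1/d$ of $X$ coordinatewise. Each $G_i$ is also within $1/n$ of a linear function $T_i(Z)$. The $T_i(Z)$ are independent normal variables with variance at least 1.*

**Proof.** The extra terms in Step 2 equal $\psi_0+O(\tau B)$ and $\psi_0$, so they can be offset in $w_0$. The weights can be rounded to a polynomially bounded common denominator.

With $x=M|y-y_0|$, the difference $M^2\Pi(y)+S(y,g)-S(y_0,g)$ lies between $-\Gamma x^2-x/2$ and $-x^2+x/2$. Therefore, on the box,
$$S_1(y,g)\le S(y_0,g)+\tfrac14,\qquad S_1(y,g)\ge S(y_0,g)-\tfrac14\ \text{ if }|y-y_0|\le\tfrac1{16\Gamma M}.\tag{3}$$

Take any $d'$ coordinates, and let $\Delta$ be the sum of $c_j(X_j-\mathbb E[X_j\mid Y,G])$ over them. Given the factors, these terms are independent and centered. Symmetrization, Khintchine's inequality, and Assumption 1 give, for $q\ge2$,
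$$\|\Delta\|_q\le2\sqrt{qd'}\,\|\psi(\xi)\|_q=O\big(q^{(K+1)/2}\sqrt{d'}\big).$$
By Markov's inequality with $q=B^2$,
$$|\Delta|\le C'B^{K+1}\sqrt{d'}\quad\text{with probability at least }1-e^{-B^2}.\tag{4}$$

Let $\mathcal E$ be the event that one of the following occurs:

- the factors leave the box;
- the bound (4) fails for the whole vector or for one of the $n$ readout groups;
- the average of the $\xi_j$ over a readout group exceeds $B/\sqrt N$ in absolute value.

A union bound gives $\Pr(\mathcal E)\le4ne^{-B^2/2}$.

We have $d=N\sum_{j\ge1}|w_j|$. So for a polynomially bounded $N$, outside $\mathcal E$,
$$|w_0+c^tX/N-S_1(Y,G)|\le\tfrac14 .$$
Feasibility means $w_0+c^tX/N\ge1/2$. Now (3) gives (i). It also gives the first bound in (ii), because $Y$ is independent of $G$ and is within $1/(16\Gamma M)$ of $y_0$ with probability at least $n^{-O(1)}e^{-|y_0|^2/2}$.

For the second bound, choose $\delta_F>0$ with $\Pr\{\psi(\xi)\ge\psi_0+\delta_F\}\ge\delta_F$. Take $W_0\delta_F\ge1+\sup|M^2\Pi+S|$, the supremum being over the box. With probability at least $1/2$, the factors are in the box and the coordinates outside the $W_0$ group satisfy (4). Independently, with probability at least $\delta_F^d$, all coordinates in that group are at least $\psi_0+\delta_F$. These two events imply feasibility.

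Finally, let $\bar X_i$ and $\bar Z_i$ be the averages over the $i$th readout group. By (2) and (4), outside $\mathcal E$,
$$\frac{\bar X_i-\psi_0}{\tau\psi_1}=G_i+O\big(\tau B^2+B^{K+1}\tau^{-1}N^{-1/2}\big).$$
Perturbing $X$ by $1/d$ adds $O(1/(\tau N))$. The variable $T_i=\bar Z_i/\tau$ is $G_i$ plus independent normal noise, of size at most $B/(\tau\sqrt N)$ outside $\mathcal E$. A large enough polynomially bounded $N$ gives (iii). $\square$

## 3. NORTA Sums with Nonconcave Transforms

We first show that maximizing a nonnegative combination of functions $\chi(a^tu)$ over the unit ball is hard. We then show that a tail sampler performs this maximization.

### 3.1. A Hard Maximization Problem

The next lemma uses the support-reduction method of Koller and Megiddo (1994).

**Lemma 1.** *For fixed $D$ there is a constant $C_D$ with the following property. In time $n^{O(1)}$ one can compute a finitely supported rational law on $[-C_D,C_D]^n$ whose moments of total degree at most $D$ are those of $N(0,I)$.*

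**Proof.** No nonzero nonnegative polynomial has Gaussian mean zero. Hence $(\mathbb E\xi,\dots,\mathbb E\xi^D)$ is interior to the convex hull of the curve $(x,\dots,x^D)$. It is therefore a rational convex combination of finitely many rational points of that curve. This gives a fixed one-dimensional law.

Given a suitable law in $i$ dimensions, its product with the one-dimensional law is suitable in $i+1$ dimensions. On the support of the product, find a basic nonnegative solution of the moment equations by linear programming. It has at most $\binom{n+D}{D}$ atoms and polynomial bit length. Repeat until $i=n$. $\square$

**Lemma 2.** *Let $\chi=V(b+\cdot,t)$ for fixed rationals $b$ and $t\in(0,1]$. Suppose $\chi$ is not affine, and its first nonzero derivative at $0$ of order at least 2 is positive or has odd order. Given a graph with at least one edge and an integer $\omega_0\ge3$, one can compute in polynomial time a function*
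$$f(u)=w_0+\sum_jw_j\chi(a_j^tu),\qquad u\in\mathbb R^n,\quad w_j\ge0,\quad\|a_j\|_1\le\tfrac12,$$
*with polynomially bounded weights and the following property. If the graph has a clique of size $\omega_0$, then $\max_{|u|\le1}f\ge4$. Otherwise $\max_{|u|\le1}f\le-4$.*

**Proof.** Write $\chi_j=\chi^{(j)}(0)$. Since $\chi$ is entire, nondecreasing, and not affine, it is not a quadratic polynomial. So there is a least $k\ge3$ with $\chi_k\ne0$.

Let $u\in\mathbb R^n$ consist of a variable $x_i$ for each vertex, a variable $z_e$ for each edge, and variables $z'_1,\dots,z'_{k-3}$. Put
$$Q(u)=z'_1\cdots z'_{k-3}\sum_{e=\{i,j\}}z_ex_ix_j .$$
Let $\omega$ be the clique number. Motzkin and Straus (1965) proved that the maximum of $\sum_{\{i,j\}}x_i^2x_j^2$ over $|x|=1$, the sum being over edges, is $(1-1/\omega)/2$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities then give
$$\max_{|u|\le1}Q=\max_{|u|=1}Q=\mu(\omega):=k^{-k/2}\sqrt{2(1-1/\omega)}.$$
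We may assume $\omega_0\le n$, so $\mu(\omega_0)-\mu(\omega_0-1)$ is at least a constant times $n^{-2}$.

Let $\zeta$ have the law of Lemma 1 with $D=2k$. Put $q=nC_D^k$, so that $|Q(\zeta)|\le q$. With $\tau=n^{-k-6}$, define
$$f_1(u)=\mathbb E\Big[\Big(1+\frac{\operatorname{sgn}\chi_k}{q}\,Q(\zeta)\Big)\chi(\tau\zeta^tu)\Big].$$
This is a nonnegative combination of the required kind.

Each monomial of $Q$ has $k$ distinct variables. Hence $\mathbb E[Q(\zeta)(\zeta^tu)^j]$ is $0$ for $j<k$ and $k!\,Q(u)$ for $j=k$. For $|u|\le1$, Taylor's formula gives
$$f_1(u)=\rho(|u|)+\frac{|\chi_k|\tau^k}{q}Q(u)+O\big((n\tau)^{k+1}\big),\qquad \rho(x)=\sum_{j=0}^k\frac{\chi_j\,\mathbb E\xi^j}{j!}(\tau x)^j .$$
By the hypothesis on $\chi$, either $\rho$ is constant or its lowest nonconstant term is positive. So $\rho$ is nondecreasing on $[0,1]$ for large $n$. The maximum over the ball of
$$f_2=\frac{q}{|\chi_k|\tau^k}\big(f_1-\rho(1)\big)$$
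is therefore $\mu(\omega)+O(n^{-4})$. Take $f=n^3(f_2-\mu_*)$, where $\mu_*$ is the midpoint of $\mu(\omega_0-1)$ and $\mu(\omega_0)$. $\square$

### 3.2. The Dichotomy

**Theorem 1.** *(i) Suppose $\psi$ is not concave. If the sum problem has an efficient sampler, then $\mathrm{NP}\subseteq\mathrm{BPP}$. Approximating $p$ within a factor of 2 is NP-hard.*

*(ii) The same conclusions hold for the signed problem whenever $F$ is not normal.*

**Proof.** For (i), we first find an anchor $y_0$ and a rational loading $a_0$ such that
$$\chi=V(a_0^ty_0+\cdot,\ 1-|a_0|^2)$$
satisfies Lemma 2. Since $\psi$ is not affine, there is a least $\ell\ge2$ with $\psi_\ell\neq0$.

*Case 1: $\ell$ is odd or $\psi_\ell>0$.* Take $r=0$ and $\chi=h$.

*Case 2: $\ell$ is even and $\psi_\ell<0$.* By (1),
$$\frac{\ell!}{|\psi_\ell|\tau^\ell}\big(H(\tau,y)-\psi_0-\tau\psi_1y\big)=-He_\ell(y)+O(\tau B^{\ell+1}).$$
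So $-He_\ell$ is realizable. For a constant $y_*>0$, consider the polynomial
$$\frac{He_\ell(y)-He_\ell(y_*)-He_\ell'(y_*)(y-y_*)}{(y-y_*)^2}.$$
Substitute $y=y_*u$ and divide by $y_*^{\ell-2}$. The result is monic of degree $\ell-2$. As $y_*\to\infty$, its coefficients tend to those of $(u^\ell-1-\ell(u-1))/(u-1)^2$, which is positive on $\mathbb R$. So for every sufficiently large rational $y_*$, the polynomial is bounded below by a positive constant. Using this in each of two coordinates shows that $y_0=(y_*,y_*)$ is an anchor, with $\Gamma=O(B^{\ell-2})$.

There are $b_*\in\mathbb R$ and $t_*\in(0,1)$ with $\partial_b^2V(b_*,t_*)>0$. Otherwise the limit of $V(b,t)$ as $t\to0$, namely $(\psi(b-)+\psi(b+))/2$, would be concave. It would then be continuous and equal to $\psi$, a contradiction. For large $y_*$ we can solve $a_0^ty_0=b_*$ and $1-|a_0|^2=t_*$ with $a_0\in\mathbb R^2$. A nearby rational $a_0$ gives $\chi''(0)>0$, as required.

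In either case, take $f$ from Lemma 2. Let $W\ge n$ be a polynomially bounded integer that exceeds both $\sum_{j\ge1}w_j$ and the Lipschitz constant of $f$ on $[-2,2]^n$. Put $B=W^3$ and $\delta=1/(2W)$, and apply Algorithm 1 to
$$S(y,g)=w_0+\sum_jw_jH\big((a_0,\,2a_j/B),\,(y,g)\big).$$
At $y=y_0$ and $g=Bu/2$, each term differs from the corresponding term of $f(u)$ only by a change of at most $4/B^2$ in the second argument of $V$. Hence
$$|S(y_0,Bu/2)-f(u)|\le1\qquad\text{for }u\in[-2,2]^n.\tag{5}$$

Suppose the clique exists, so that $f(u_*)\ge4$ for some $|u_*|\le1$. Then $f\ge2$ on the ball of radius $\delta$ about $(1-2\delta)u_*$. This ball lies within distance $1-\delta$ of the origin. By (5) and Proposition 1(ii),
$$p\ge\exp\big\{-(1-\delta)^2B^2/8-O(n\log B)\big\}.\tag{6}$$
On the other hand, Gaussian concentration gives
$$\Pr\{|G|>(1-\delta/2)B/2\}\le\exp\big\{-(1-\delta/2)^2B^2/8+B\sqrt n/2\big\}.$$
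The leading exponents differ by at least $\delta B^2/16=W^5/32$. So this probability and $\Pr(\mathcal E)$ are both $o(p)$.

Thus, given feasibility, with probability $1-o(1)$ the point $u=2G/B$ satisfies $|u|\le1-\delta/2$ and $f(u)\ge-1$. By Proposition 1(iii), the sampler's output yields, with probability at least $1/2-o(1)$, a point $\hat u$ with $|\hat u|\le1$ and $f(\hat u)\ge-2$. No such point exists when there is no clique.

Stop the sampler after ten times its expected time bound, and test $\hat u$ by evaluating $f$ within $1/2$. This is a polynomial-time algorithm for the NP-complete clique problem, with one-sided error and success probability at least $1/3$.

When there is no clique, (5) and Proposition 1(i) give $p\le\Pr\{|G|>B/2\}+\Pr(\mathcal E)$. This is smaller than the bound (6) by a factor tending to infinity, and $\exp\{-(1-\delta/2)^2B^2/8\}$ separates the two cases. This proves the claim about approximating $p$.

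For (ii), it remains to treat a concave $\psi$ that is not affine. Then $-X$ is a NORTA vector with the same $R$ and with transform $z\mapsto-\psi(-z)$, which is not concave. Apply (i) with $c=(-1,\dots,-1)$. $\square$

Case 2 explains why concavity of $\psi$ itself is the dividing line. Concavity near the center of the distribution supplies an anchor, and the anchor then exposes any failure of concavity elsewhere, however slight.

## 4. The Best Possible Acceptance Probability

Theorem 1 leaves room for a guarantee of the form $p^{1-\varepsilon}$. We now rule this out under the following condition, which is assumed throughout this section.

**Condition U.** Either (U1) the problem is the signed problem and $\psi$ is not a polynomial, or (U2) the problem is the sum problem and $\psi$ is bounded.

### 4.1. Realizing Arbitrary Polynomials

An anchor at $y_0$ costs a factor of about $e^{-y_0^2/2}$ in probability. We need one whose cost is small on the scale of $\Pr(\mathcal E)$.

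**Lemma 3.** *For each $\varepsilon\in(0,1/2)$ there is a rational $u_0$ with $0<|u_0|<\varepsilon$ such that $y_0=Bu_0$ is an anchor for all large $B$. The loadings used have norm $O(1/B)$.*

**Proof.** Let $\mathcal K$ be the set of finite sums $\pi(u)=\lambda u+\sum w_jh(\gamma_ju)$ with real $\lambda,\gamma_j$ and admissible real $w_j$. We first find $\pi\in\mathcal K$ with
$$\pi(\varepsilon/2)>\max_{\varepsilon\le|u|\le1}\pi(u).\tag{7}$$

Under (U2), take $\pi(u)=h(\gamma u)-\lambda u$ with $\lambda=(h(\infty)-h(-\infty))/2$. As $\gamma\to\infty$, the two sides of (7) tend to $h(\infty)-\lambda\varepsilon/2$ and $h(\infty)-\lambda\varepsilon$.

Under (U1), let $\mathcal I=\{k\ge1:\psi_k\ne0\}$, an infinite set. We claim that $\sum_{k\in\mathcal I}1/k=\infty$. Fix $k_0\in\mathcal I$ with $k_0>K$. By Müntz's formula (Borwein and Erdélyi 1995, §4.2), the $L^2[0,1]$ distance from $u^{k_0}$ to the span of the other $u^k$, $k\in\mathcal I\cup\{0\}$, is
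$$(2k_0+1)^{-1/2}\prod_{k\ne k_0}\frac{|k-k_0|}{k+k_0+1}.$$
If the series converged, this distance would be positive. Since $h(\gamma u)=\sum\psi_k\gamma^ku^k/k!$, the norm of $h(\gamma\,\cdot)$ in $L^2[0,1]$ would then grow at least like $\gamma^{k_0}$. This contradicts $h(x)=O((1+|x|)^K)$ and proves the claim.

The closure of $\mathcal K$ in $C[-1,1]$ is a linear space. It contains $\psi_ku^k$, the $k$th derivative of $h(\gamma u)$ at $\gamma=0$. The series $\sum 1/k$ diverges over either the odd or the even members of $\mathcal I$. Müntz's theorem says that powers with divergent reciprocal sum span a dense subspace of the continuous functions on $[0,1]$ vanishing at $0$. So the closure contains all odd, or all even, continuous functions vanishing at $0$. Approximating one that equals 1 at $\varepsilon/2$ and vanishes for $|u|\ge\varepsilon$ gives (7).

For all small $\theta$, (7) puts every maximizer of $\pi(u)+\theta u$ on $[-1,1]$ inside $(-\varepsilon,\varepsilon)$. The maximum is a convex function of $\theta$, and the maximizer is unique wherever that function is differentiable. Also, $\pi''$ has finitely many zeros in $[-1,1]$, and each can be an interior maximizer for only one $\theta$. So for some $\theta$ the maximizer $u_0$ is unique and $\pi''(u_0)<0$. Consequently
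$$\pi(u)-\pi(u_0)-\pi'(u_0)(u-u_0)\le-c_0(u-u_0)^2\quad\text{on }[-1,1]$$
for some $c_0>0$.

By the integral form of Taylor's remainder, this inequality survives small changes of $u_0$ and small $C^2$ changes of $\pi$, with $c_0$ halved. We may therefore make $u_0\ne0$ and all parameters rational. For large $B$ we may also replace each $h(\gamma_ju)$ by
$$H(\gamma_j/B,Bu)=V(\gamma_ju,\,1-\gamma_j^2/B^2).$$
Subtract the tangent line at $u_0$, put $u=y/B$, and multiply by $2B^2/c_0$. The result is a realizable $\Pi$ with $\Gamma=O(1)$. $\square$

**Lemma 4.** *Let $y_0=Bu_0$ be as in Lemma 3, and fix $D$. Every polynomial $P(g)$ of degree at most $D$ with polynomially bounded rational coefficients is realizable on $\{y_0\}\times[-B,B]^n$. The loadings used have norm $O(1/B)$.*

**Proof.** Fix $j\ge2$. Under (U1), $h^{(j)}$ is nonzero somewhere. Under (U2), it takes both signs. Indeed, otherwise $h^{(j-2)}$ would be bounded and convex or concave, hence constant, and $h$ would be a bounded nonconstant polynomial.

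We prove by induction on $j$ that, for $\Lambda\ge nB$, polynomials of degree $j$ with coefficients bounded by $\Lambda$ can be approximated within $1/\Lambda$ at cost $\Lambda^{O(1)}$. For $j\le1$, use (2).

By polarization, the part of degree $j$ is a sum of $O(n^j)$ terms $\lambda(a^tg)^j$, where $|\lambda|\le\Lambda$ and $a$ is an integer vector with $\|a\|_1\le j$. For each sign of $\lambda$, fix a rational $b$ such that $h^{(j)}(b)\neq0$ and $\lambda/h^{(j)}(b)$ is an admissible weight. Put
$$\beta=\partial_b^jV(b,\,1-b^2/y_0^2),$$
which tends to $h^{(j)}(b)$ as $B\to\infty$. By (1),
$$\frac{\lambda\,j!}{\beta\tau^j}\,H\big((b/y_0,\tau a),(y_0,g)\big)=\lambda(a^tg)^j+P_1(g)+O(\Lambda\tau B^{j+1}).$$
Here $P_1$ has degree less than $j$ and computable coefficients of size $O(\Lambda\tau^{-j})$. Take $1/\tau$ to be a large fixed power of $\Lambda$. The induction hypothesis, with a power of $\Lambda$ in place of $\Lambda$, supplies $-P_1$ and the lower-degree part of $P$. $\square$

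### 4.2. Envelopes Built in Polynomial Time

**Theorem 2.** *Assume Condition U and fix $\varepsilon\in(0,1)$.*

*(i) Given an instance and an integer $q$, it is NP-hard to distinguish $p\ge e^{-\varepsilon q}$ from $p\le e^{-q}$.*

*(ii) Fix $A$. Suppose a randomized polynomial-time routine returns on every instance, with probability at least $2/3$, an envelope with acceptance probability at least $s^{-A}p^{1-\varepsilon}$, together with its mass within a factor of 2. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** It is NP-complete to decide whether a graph on $n$ vertices has a cut with at least $\kappa$ edges (Garey and Johnson 1979). Put
$$P(g)=\sum_{\text{edges }\{i,j\}}(g_i-g_j)^2-(8n^3+2n)\sum_i(g_i^2-1)^2-4\kappa+2.$$
If such a cut exists, then $P\ge2$ at its sign vector. So $P\ge3/2$ on a cube of side $n^{-O(1)}$ about that vector.

Suppose no such cut exists. For any $g$, let $\sigma_i\in\{-1,1\}$ be the sign of $g_i$, and let $x_i=|g_i^2-1|\ge|g_i-\sigma_i|$. Then
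$$(g_i-g_j)^2\le(\sigma_i-\sigma_j)^2+4(x_i+x_j)+2(x_i^2+x_j^2).$$
Summing over edges gives
$$P(g)\le-2+\sum_i(4nx_i-8n^3x_i^2)\le-\tfrac32 .$$

Take $B=n$ and $q=\lfloor n^2/3\rfloor$, and choose $u_0$ from Lemma 3 with $u_0^2<\varepsilon/3$. Realize $P$ within $1/2$ by Lemma 4 and apply Algorithm 1. If the cut exists, Proposition 1(ii) gives
$$p\ge\exp\{-u_0^2n^2/2-O(n\log n)\}\ge e^{-\varepsilon q}.$$
Otherwise Proposition 1 gives $0<p\le\Pr(\mathcal E)\le e^{-q}$. This proves (i).

In (ii), the envelope satisfies $p\le\|\Theta\|_1\le s^Ap^\varepsilon$. Use the instances just built, with $\varepsilon/2$ in place of $\varepsilon$. The mass is at least $e^{-\varepsilon q/2}$ if the cut exists, and at most $s^Ae^{-\varepsilon q}$ otherwise. Since $s=n^{O(1)}$, knowing the mass within a factor of 2 decides which. $\square$

### 4.3. Mixtures of Log-Concave Proposals

A direct extension of C-NORTA would propose from the normal law restricted to a union of disjoint convex cells. This is a mixture of log-concave densities, one per cell. So is a mixture of shifted and scaled normals placed at dominating points. For such proposals we need no complexity assumption and no limit on preprocessing time.

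For an integer $L\geq1$ and a period $\lambda>0$, define the *comb*
$$E=[-L,L]\cap\bigcup_{j\in\mathbb Z}\big[j\lambda,(j+\tfrac12)\lambda\big].$$
By symmetry, $\Pr\{\xi\in E\}=\frac12\Pr\{|\xi|\le L\}$. The next lemma says that a log-concave law cannot favor a fine comb unless its density is very large.

**Lemma 5.** *Fix $\delta\in(0,1/4)$, $L$, and $A'>0$. If $\lambda$ is small enough, then every log-concave probability density $f$ on $[-L,L]^m$, for every $m$, satisfies*
$$\int_{E^m\cap\{f\le2^{A'm}\}}f\le2\cdot2^{-(1-3\delta)m}.$$

**Proof.** Let $x$ have density $f$. Write $f(x)=\prod_if_i(x_i)$, where $f_i$ is the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$. Marginals of log-concave densities are log-concave (Prékopa 1973), so each $f_i$ is log-concave. Put $\theta_i=\sup f_i\ge1/(2L)$. We use two bounds:
$$\int_Ef_i\le\frac{1+\lambda\theta_i}{2},\qquad\int\sqrt{\theta_if_i}\le2.\tag{8}$$
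The first holds because $E$ and $E+\lambda/2$ are disjoint up to a null set, and $f_i$ has total variation $2\theta_i$. For the second, integrate $f_i((z+z_0)/2)\ge\sqrt{f_i(z)f_i(z_0)}$ over $z$ and let $f_i(z_0)\to\theta_i$.

Iterating the second bound gives $\mathbb E\prod_i(\theta_i/f_i(x_i))^{1/2}\le2^m$. So, except with probability $2^{-m}$,
$$\prod_i\theta_i\le16^mf(x).$$
Call $i$ *narrow* if $\lambda\theta_i>\delta$. If the last display holds and $f(x)\le2^{A'm}$, then $\prod_i(2L\theta_i)\le(2^{A'+5}L)^m$. Every factor is at least 1, and narrow factors exceed $2L\delta/\lambda$. Choose $\lambda$ so that $(2L\delta/\lambda)^\delta\ge2^{A'+5}L$. Then at most $\delta m$ indices are narrow.

Put $b_i=1$ if $i$ is narrow and $b_i=(1+\delta)/2$ otherwise. Each $b_i$ is determined by the earlier coordinates, so the first bound in (8) gives
$$\mathbb E\prod_i\frac{\mathbf 1\{x_i\in E\}}{b_i}\le1.$$
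Hence the probability that $x\in E^m$ with at most $\delta m$ narrow indices is at most $((1+\delta)/2)^{(1-\delta)m}\le2^{-(1-3\delta)m}$. Adding $2^{-m}$ completes the proof. $\square$

**Theorem 3.** *Assume Condition U and fix $\varepsilon\in(0,1)$ and $A\ge1$. For every large $n$ there is an instance with $d\le n^{O(1)}$, all off-diagonal correlations $O(1/n)$, and*
$$2^{-(1+\varepsilon)n}\le p\le2^{-(1-\varepsilon)n},$$
*for which the following holds. Let $\nu$ be any mixture of at most $p^{-A}$ log-concave probability densities on $\mathbb R^d$.*

*(i) Every envelope proportional to $\nu$ has acceptance probability at most $2p^{1-\varepsilon}$.*

*(ii) The importance sampling estimator of $p$ based on $\nu$, if unbiased, has second moment at least $p^2\cdot p^{-1+\varepsilon}/4$.*

**Proof.** Take a small rational $\delta>0$ and choose $L$ with $\Pr\{|\xi|\le L\}>2^{-\delta}$. Put $A'=4A+8$, and take the comb $E$ from Lemma 5. Choose compact sets $I\subset\operatorname{int}J$ and $J\subset\operatorname{int}E$ with $\Pr\{\xi\in I\}\ge2^{-1-\delta}$.

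There is a rational polynomial $\varphi\ge0$ with $\varphi\le\delta/6$ on $I$ and $\varphi\ge1$ on $\mathbb R\setminus J$. To construct it, let $\varphi_0$ be a close polynomial approximation on $[-2L,2L]$ to a continuous function that is 0 on $I$ and 2 off $J$. Then take $\varphi(x)=\varphi_0(x)^2+(x/2L)^{2l}$ with $l$ large.

Put $B=\lceil\sqrt{8n}\rceil$, and choose $u_0$ so small that $e^{-y_0^2/2}\ge2^{-\delta n}$. Realize
$$P(g)=\frac32-\frac2{\delta n}\sum_i\varphi(g_i)$$
within $1/6$ by a factor sum $S$, and apply Algorithm 1. All loadings have norm $O(1/B)$, so all off-diagonal correlations are $O(1/n)$. Since $S(y_0,\cdot)\ge1$ on $I^n$, Proposition 1(ii) gives
$$p\ge2^{-(1+3\delta)n}\ge2^{-2n},\qquad\Pr(\mathcal E)=o(p).$$

On the box, $S(y_0,G)\ge0$ implies that at most $\delta n$ coordinates of $G$ lie outside $J$. Put $m=\lceil(1-\delta)n\rceil$. For an $m$-element set $\mathcal S$ of indices, write $T_{\mathcal S}=(T_i)_{i\in\mathcal S}$. By Proposition 1(i) and (iii), given feasibility, with probability $1-o(1)$ some $T_{\mathcal S}(Z)$ lies in $E^m$.

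Let $\nu_j$ be the components of $\nu$. Let $f_{j,\mathcal S}$ be the density of $T_{\mathcal S}$ under $\nu_j$, conditioned on $[-L,L]^m$, and take it to be zero if that cube has no mass. It is log-concave by Prékopa's theorem. Let $U$ be the set of feasible $z$ for which some $\mathcal S$ satisfies
$$T_{\mathcal S}(z)\in E^m\quad\text{and}\quad f_{j,\mathcal S}(T_{\mathcal S}(z))\le2^{A'm}\ \text{ for all }j.$$

Each set $\{f_{j,\mathcal S}>2^{A'm}\}$ has volume at most $2^{-A'm}$. Given feasibility, $T_{\mathcal S}(Z)$ has density at most $1/p$. So the second requirement removes conditional probability at most
$$2^n\,p^{-A}\,2^{-A'm}/p\le2^{-n},$$
where we used $m\ge n/2$. Hence $\Pr\{Z\in U\}\ge p/2$.

Lemma 5, applied to every $j$ and $\mathcal S$, gives
$$\nu(U)\le2\binom nm2^{-(1-3\delta)m}\le2^{-(1-\delta')n},$$
where $\delta'\to0$ as $\delta\to0$. For small $\delta$ the right side is at most $p^{1-\varepsilon}$. Taking $\nu=\phi_R$ gives $p/2\le2^{-(1-\delta')n}$, which yields the stated upper bound on $p$.

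If $\Theta$ is an envelope proportional to $\nu$, then $\|\Theta\|_1\,\nu(U)\ge\Pr\{Z\in U\}\ge p/2$. This proves (i). For (ii), the Cauchy–Schwarz inequality gives
$$\int_U\frac{\phi_R^2}{\nu}\ge\frac{\Pr\{Z\in U\}^2}{\nu(U)}\ge\frac{p^2}{4p^{1-\varepsilon}}.\qquad\square$$

## 5. Examples

**Exponential, gamma, Weibull, and Poisson marginals.** A nonconstant nondecreasing function that is bounded below is neither concave nor a polynomial. So Theorem 1 applies to sums of these variables, and Theorems 2 and 3 apply to their signed combinations. In particular, the exponential example $X_1+X_2\ge\lambda$ of Ghosh and Pasupathy becomes NP-hard when the dimension and correlations are unrestricted. The lower tail of the same sum is tractable, because $\psi(z)=-\log(1-\Phi(z))$ is convex.

**Uniform, beta, and Bernoulli marginals.** These are bounded, so all three theorems apply to plain sums. This includes the number of defaults in a multifactor Gaussian copula model with any fixed common default probability in $(0,1)$.

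**Pareto marginals.** Assumption 1 cannot simply be dropped from Theorem 1. Let $1-F(x)=(1+x)^{-\alpha}$ for $x\ge0$, so that $\psi$ is not concave, and let $v>0$. The union-sampling envelope of Karp et al. (1989),
$$\Theta(z)=\phi_R(z)\sum_j\mathbf 1\{\psi(z_j)\ge v/d\},$$
is valid for the sum problem. It is a sum of normal densities restricted to half-spaces, and its mass is $d(1+v/d)^{-\alpha}\le d^{1+\alpha}p$. Its acceptance probability is therefore at least $d^{-1-\alpha}$.

## 6. Concluding Remarks

Among computable marginals with tails no heavier than Weibull, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the upper tail of a NORTA sum can be sampled efficiently in arbitrary dimension only when $\psi$ is concave. Under Condition U, even the weaker guarantee $p^{1-\varepsilon}$ is out of reach, both for polynomial-time envelopes of known mass and, unconditionally, for very large log-concave mixtures. These are worst-case statements in growing dimension. They do not conflict with fixed-dimension asymptotics or with algorithms for structured correlation matrices.

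Two questions remain open.

(i) Condition U excludes plain sums of unbounded marginals, such as the exponential. Theorem 1 shows that the nonconcave ones are hard, but we have not determined their best acceptance exponent.

(ii) Theorems 2 and 3 bound the efficiency of envelopes and proposals. For arbitrary samplers we rule out polynomial time, but we do not prove that time close to $1/p$ is necessary.
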